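\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{mainresult}{Main result}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\Mn}{\mathcal M_n(\mathbb C)}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\free}{\mathrm{free}}
\DeclareMathOperator{\tr}{Tr}

\title{The Markov chain inside a sparse random quantum channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lancien and Youssef turn a doubly stochastic $n\times n$ matrix $\eta$ into a quantum channel by sampling $d$ Kraus operators with independent centered entries of variances $\eta_{ij}$, and normalizing them to preserve the trace. We ask which Markov chain governs the slow modes of this channel. For fixed $d\geq2$ and entries bounded by $o(1/\sqrt{\log n})$, we show that the normalization replaces $\eta$ by an explicit chain $g_d(\eta)$, where $g_d(x)<x$ on $(0,1)$. With high probability, the second eigenvalue of the channel has modulus at most $\max(g_d(s_2(\eta)),1/\sqrt d)+o(1)$. If moreover $\eta$ is symmetric and the entries are bounded by $\exp(-(\log\log n)^3)$, the moduli of the eigenvalues beyond $1/\sqrt d$ asymptotically match those of $g_d(\eta)$, one by one. The proof compares left and right multiplication by the same sparse random matrices with a model on a Fock space of paths, in which the channel is block triangular.
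\end{abstract}

\maketitle

\section{Introduction}

\subsection{From Markov chains to quantum channels}

A quantum channel on $\Mn$ is a map $X\mapsto\sum_{s=1}^dK_sXK_s^*$ whose Kraus operators satisfy $\sum_sK_s^*K_s=I$. Its largest eigenvalue is $1$, and the modulus $|\lambda_2|$ of the next one is its rate of relaxation. One speaks of a quantum expander when $d$ is small, the fixed state has large entropy, and $|\lambda_2|$ (or the second singular value $s_2$) stays away from $1$.

Lancien and Youssef \cite{LY} proposed the following way of building quantum expanders from classical ones. Let $\eta$ be a doubly stochastic matrix, and let $W_1,\dots,W_d$ be independent matrices with independent centered entries of variances $\eta_{ij}$. Set
\begin{equation}\label{eq:channel}
\Phi(X)=\frac1d\sum_{s=1}^dW_sXW_s^*,\qquad
\Sigma=\frac1d\sum_{s=1}^dW_s^*W_s,\qquad
\tilde\Phi(X)=\Phi\big(\Sigma^{-1/2}X\Sigma^{-1/2}\big).
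\end{equation}
The map $\tilde\Phi$ is a channel. Under moment and sparsity conditions, they prove that $s_2(\tilde\Phi)=O(1/\sqrt d)$ as soon as $s_2(\eta)=O(1/\sqrt d)$ and $d\geq(\log n)^{12}$. The mean of $\Phi$ acts as $\eta$ on diagonal matrices, and for such $d$ both the fluctuations and the normalization are small perturbations.

For fixed $d$ this picture breaks down. The fluctuations of $\Phi$ are of the same order as its mean, and $\Sigma^{-1/2}$ is far from $I$ and correlated with each $W_s$. Does the spectrum of $\tilde\Phi$ still contain that of a classical Markov chain? If so, which one?

\subsection{The renormalized chain}

Throughout, $d\geq2$ is fixed and $q=1/\sqrt d$. Define
\begin{equation}\label{eq:g}
c_k=\frac2\pi\int_0^\pi\frac{\sin\varphi\,\sin((k+1)\varphi)}{\sqrt{1+q^2+2q\cos\varphi}}\,d\varphi,\qquad
g_d(\eta)=\sum_{k\geq0}c_k^2\,\eta(\eta^*\eta)^k,
\end{equation}
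and likewise $g_d(x)=\sum_kc_k^2x^{2k+1}$ for $x\in[-1,1]$. We will see in Lemma \ref{lem:polar} that $\sum_kc_k^2=1$ and $c_0^2<1$. So $g_d(\eta)$ is again doubly stochastic: it draws $k$ with probability $c_k^2$ and performs $2k+1$ steps, alternately of the original chain and of its time reversal. Its singular values are the $g_d(s_j(\eta))$, and $g_d(x)<x$ for $0<x<1$. For instance, $g_2(x)\approx0.870\,x+0.093\,x^3+\cdots$.

\subsection{Earlier results and our contribution}

Random expanders with a fixed number of Kraus operators have been obtained from Haar unitaries \cite{Has,Pis,Tim}, Gaussian matrices \cite{LP} and Haar isometries \cite{GJN}. The last model is $\tilde\Phi$ with complex Gaussian entries and $\eta_{ij}=1/n$. Gonz\'alez-Guill\'en, Junge and Nechita \cite{GJN} prove that it has a spectral gap for $d\geq169$, and the number $c_0^2$ appears in their bound as a comparison constant. These ensembles are unitarily invariant, so they carry no nontrivial classical chain.

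Variance profiles are handled in \cite{LY} by the inequalities of \cite{BBvH,BvH}, which treat $\Phi$ as a sum of $d$ independent terms and need $d$ to grow with $n$. Polynomials in the $W_s$ themselves are well understood in the Gaussian case \cite{BBvH,JLNP}. But $\Phi$ multiplies by the \emph{same} matrices on both sides, and it is this correlation that produces the classical spectrum. Our answer to the question above is as follows.

\begin{mainresult}[Informal]
Fix $d\geq2$, let $\eta$ be doubly stochastic, and suppose that the entries of the $W_s$ are bounded by $o(1/\sqrt{\log n})$. Then, with high probability,
\[
|\lambda_2(\tilde\Phi)|\leq\max\Big(g_d(s_2(\eta)),\frac1{\sqrt d}\Big)+o(1).
\]
If in addition $\eta$ is symmetric and the entries are bounded by $\exp(-(\log\log n)^3)$, then simultaneously for all $j$,
\[
\max\Big(|\lambda_j(\tilde\Phi)|,\frac1{\sqrt d}\Big)=\max\Big(g_d(|\lambda_j(\eta)|),\frac1{\sqrt d}\Big)+o(1).
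\]
For the unnormalized map $\Phi$, both statements hold with $g_d$ replaced by the identity.
\end{mainresult}

The precise version is Theorem \ref{th:eigen}. Thus two random signings of an expander graph of degree $\gg\log n$ already give a quantum expander in the eigenvalue sense. If the second singular value of the walk on the graph tends to a limit in $(1/\sqrt d,1)$, the channel has a strictly larger gap than the walk. We also deduce a cutoff at time $\log_dn$ when $g_d(s_2(\eta))\leq1/\sqrt d$ (Corollary \ref{cor:mixing}), and we extend the singular value bound of \cite{LY} to fixed $d$ (Theorem \ref{th:singular}). We do not prove that $\tilde\Phi$ has eigenvalues near the circle of radius $1/\sqrt d$.

Several ingredients come from elsewhere. The limiting model is an operator-valued circular system in the sense of Shlyakhtenko \cite{Sh99}. The idea of proving norm convergence by checking Cuntz--Toeplitz relations for matrices of creation operators in an ultraproduct appears in \cite{Sh26}. Related Fock space methods are developed in \cite{BKNPW,CC}. The use of commutation modulo an ideal goes back to Akemann and Ostrand \cite{AO}, and the determinant identity by which we locate outliers is used in the same way by Tao \cite{Tao}. What we add is the two-sided comparison for sparse profiles, the triangular form of the channel, and the identification of $g_d(\eta)$.

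\subsection{Organization and notation}

Section \ref{sec:norm} proves the comparison theorem, Section \ref{sec:channels} applies it to channels, and Section \ref{sec:end} lists some open questions.

We equip $\Mn$ with the Hilbert--Schmidt inner product. Schatten norms are denoted by $\|\cdot\|_p$, and operator or Hilbert space norms by $\|\cdot\|$. Eigenvalues $\lambda_j$ are listed by non-increasing modulus, with algebraic multiplicity, and the list is continued by zeros. For a bounded operator $T$ on a Hilbert space,
\begin{equation}\label{eq:minmax}
s_j(T)=\inf_{\operatorname{rank}F<j}\|T-F\|=\sup_{\dim V=j}\ \min_{v\in V,\,\|v\|=1}\|Tv\|.
\end{equation}
Limits are taken as $n\to\infty$. ``With high probability'' means with probability tending to $1$, and a random $o(1)$ tends to $0$ in probability. Constants $C,c>0$ may depend on $d$ and other fixed parameters, but never on $n$ or $\eta$.

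\section{Norm estimates for left and right multiplication by sparse random matrices}\label{sec:norm}

\subsection{Random matrix model and free model}

\begin{assumption}\label{a:1}
The matrix $\eta$ is doubly stochastic. The $dn^2$ entries of $W_1,\dots,W_d$ are independent, real or complex, and centered, with $\E|(W_s)_{ij}|^2=\eta_{ij}$.
\end{assumption}

\begin{assumption}\label{a:2}
All entries are bounded in modulus by $\delta=\delta_n$, where $\delta^2\log n\to0$.
\end{assumption}

\begin{example}\label{ex:signs}
Let $\eta$ be the simple random walk on a $D$-regular graph, and let $W_s$ have independent entries $\pm1/\sqrt D$ on the directed edges. Assumption \ref{a:2} then reads $D\gg\log n$.
\end{example}

Unbounded entries are covered by Remark \ref{rem:tails}.

We use the alphabet $\{1,\dots,d,\bar1,\dots,\bar d\}$, with $\bar{\bar s}=s$. The symbols $s,t$ denote unbarred letters, and $\alpha,\beta$ arbitrary ones. Put $W_{\bar s}=W_s^*$, $\eta_s=\eta$ and $\eta_{\bar s}=\eta^*$. On $\Mn$, let
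\[
L_\alpha X=W_\alpha X,\qquad R_\alpha X=XW_\alpha.
\]
We identify $\C^n$ with the diagonal matrices. An $n\times n$ matrix $b$, such as $\eta$, then acts on $\Mn$ as $b$ on $\C^n$ and as $0$ on its orthogonal complement. The operator corresponding to $b=I$ is the projection $\Delta$ onto the diagonal.

We now define deterministic counterparts of these operators. For a word $w=\alpha_1\cdots\alpha_k$, let $\F_w$ be the $L^2$ space of paths $(i_0,\dots,i_k)\in\{1,\dots,n\}^{k+1}$ with weights $\prod_j\eta_{\alpha_j}(i_{j-1},i_j)$. In particular $\F_\emptyset=\C^n$. On $\F=\bigoplus_w\F_w$, define $l_\alpha:\F_w\to\F_{\alpha w}$ and $r_\alpha:\F_w\to\F_{w\alpha}$ by
\[
(l_\alpha f)(i,i_0,\dots,i_k)=f(i_0,\dots,i_k)=(r_\alpha f)(i_0,\dots,i_k,i).
\]
The adjoint $l_\alpha^*$ vanishes on words that do not begin with $\alpha$, and otherwise averages out the first vertex. Similarly, $r_\alpha^*$ averages out the last vertex of words ending with $\alpha$. A matrix $b$ acts on $\F_\emptyset$, and as $0$ on the other summands. Double stochasticity gives
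\begin{equation}\label{eq:rel}
\begin{gathered}
l_\alpha^*l_\beta=r_\alpha^*r_\beta=\one_{\alpha=\beta},\qquad l_\alpha^*\Delta=r_\alpha^*\Delta=0,\\
[l_\alpha,r_\beta]=0,\qquad[l_\alpha^*,r_\beta]=\one_{\alpha=\beta}\,\eta_{\bar\alpha}.
\end{gathered}
\end{equation}
The \emph{free model} is defined by
\begin{equation}\label{eq:LR}
L_\alpha=l_\alpha+l_{\bar\alpha}^*,\qquad R_\alpha=r_\alpha+r_{\bar\alpha}^*.
\end{equation}
By \eqref{eq:rel}, the $L_\alpha$ commute with the $R_\beta$, as they do in the random model.

A \emph{test polynomial} is a fixed noncommutative polynomial in the $L_\alpha$, the $R_\alpha$, and finitely many deterministic sequences $b=(b_n)$ of $n\times n$ matrices of bounded norm. We write $P$ for its value in the random model and $P_\free$ for its value on $\F$. Both depend on $n$.

\begin{theorem}\label{th:compare}
Under Assumptions \ref{a:1} and \ref{a:2}, for every test polynomial $P$ and every fixed $j\geq1$,
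\[
s_j(P)=s_j(P_\free)+o(1).
\]
\end{theorem}

The sparsity condition cannot be relaxed here. In Example \ref{ex:signs}, the operator $\Delta L_{\bar1}L_2\Delta$ is diagonal, and its $n$ entries are independent averages of $D$ signs. For $D=O(\log n)$ its norm does not tend to $0$, whereas it vanishes in the free model.

\subsection{Creation operators in low degree}

We first show that the random model nearly satisfies \eqref{eq:rel} and \eqref{eq:LR}. For each of the $dn^2$ independent variables $e$, let $\E_e$ be the expectation over that variable and let $Q_e=1-\E_e$. These are commuting projections on the space $L^2$ of functions of the entries. A function has \emph{degree at most $m$} if it lies in the spectral subspace $\{\sum_eQ_e\leq m\}$. Let $\HH=L^2\otimes\Mn$, and let $\HH_m$ be its subspace of degree at most $m$. Random operators on $\Mn$ act pointwise on $\HH$.

Write $\E_{\alpha ij}$ and $Q_{\alpha ij}$ for the projections attached to the entry $(W_\alpha)_{ij}$. The only other triple attached to the same variable is $(\bar\alpha,j,i)$. Set $a_{\alpha ij}=(W_\alpha)_{ij}\E_{\alpha ij}$, and define on $\HH$
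\[
(l_\alpha X)_{ik}=\sum_ja_{\alpha ij}X_{jk},\qquad(r_\alpha X)_{ik}=\sum_ja_{\alpha jk}X_{ij}.
\]
These operators raise the degree by one.

\begin{lemma}\label{lem:approx}
Suppose that $\theta=\delta\sqrt{m+1}\leq1$. On $\HH_m$, the identities \eqref{eq:rel} and \eqref{eq:LR}, and their adjoints, hold up to errors of norm at most $C\theta$.
\end{lemma}

\begin{proof}
We have $a_{\alpha ij}^*a_{\alpha ij}=\eta_\alpha(i,j)\E_{\alpha ij}$, $a_{\alpha ij}^*=a_{\alpha ij}^*Q_{\alpha ij}$ and $\eta_\alpha(i,j)\leq\delta^2$. Hence, for $f$ and $f_{ij}$ of degree at most $m$,
\begin{equation}\label{eq:number}
\sum_{i,j}\|a_{\alpha ij}^*f\|^2\leq\theta^2\|f\|^2,\qquad
\Big\|\sum_{i,j}a_{\alpha ij}f_{ij}\Big\|^2\leq\theta^2\sum_{i,j}\|f_{ij}\|^2.
\end{equation}
Indeed, the first bound holds up to degree $m+1$, and the second is its dual. The map $X\mapsto X^*$ exchanges $l_\alpha$ with $r_{\bar\alpha}$, so the identities involving only right operators follow from their left versions.

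We begin with \eqref{eq:LR}. As the entries are centered, multiplication by $(W_\alpha)_{ij}$ equals
\[
a_{\alpha ij}+a_{\bar\alpha ji}^*+Q_{\alpha ij}(W_\alpha)_{ij}Q_{\alpha ij}.
\]
So $L_\alpha-l_\alpha-l_{\bar\alpha}^*$ preserves each joint eigenspace of the $Q_e$. On the eigenspace where $Q_e=1$ exactly for $e\in S$, it is a compression of multiplication by $W_\alpha$ with the entries outside $S$ set to $0$. That matrix has norm at most $\delta\sqrt{|S|}\leq\theta$.

Next,
\[
(l_\alpha^*l_\beta X)_{jk}=\sum_{i,p}a_{\alpha ij}^*a_{\beta ip}X_{pk}.
\]
In the terms involving two different variables, we commute the two factors. By \eqref{eq:number}, their total contribution has squared norm at most $\theta^2\sum_{j,k,i,p}\|a_{\alpha ij}^*X_{pk}\|^2\leq\theta^4\|X\|^2$. The variables coincide in two cases. If $\beta=\bar\alpha$ and $i=j=p$, the contribution has operator norm at most $\delta^2$. If $\beta=\alpha$ and $p=j$, it is $\sum_i\eta_\alpha(i,j)(1-Q_{\alpha ij})X_{jk}$, which is within $\theta^2\|X_{jk}\|$ of $X_{jk}$.

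All the $a$'s commute, since a product of two of them on the same variable is zero. Thus $[l_\alpha,r_\beta]=0$. Also $(l_\alpha^*\Delta X)_{jk}=a_{\alpha kj}^*X_{kk}$, so $\|l_\alpha^*\Delta X\|\leq\theta\|X\|$.

Finally,
\[
([l_\alpha^*,r_\beta]X)_{jk}=\sum_{i,p}[a_{\alpha ij}^*,a_{\beta pk}]X_{ip},
\]
and only coinciding variables contribute. The case $(\beta,p,k)=(\bar\alpha,j,i)$ gives an operator of norm at most $2\delta^2$. In the case $(\beta,p,k)=(\alpha,i,j)$, the commutator equals $\eta_\alpha(i,j)(1-Y_{ij}Q_{\alpha ij})$ with $\|Y_{ij}\|\leq2$. The first part gives exactly the operator $\eta_{\bar\alpha}$. By convexity, the second satisfies
\[
\sum_j\Big\|\sum_i\eta_\alpha(i,j)Y_{ij}Q_{\alpha ij}X_{ii}\Big\|^2
\leq4\delta^2\sum_{i,j}\|Q_{\alpha ij}X_{ii}\|^2\leq4\theta^2\|X\|^2.
\]
The adjoint identities follow by duality from the same bounds in degree $m+1$.
\end{proof}

Bounds in low degree give bounds with high probability. Let $P$ be a polynomial of degree at most $\ell$, and suppose that $P$ and $P^*$ have norm at most $K$ on $\HH_{p\ell}$. Applying $p$ alternating factors $P,P^*,P,\dots$ to each of the $n^2$ constant matrix units, we get
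\begin{equation}\label{eq:moment}
\E\|P\|^{2p}\leq\E\tr(P^*P)^p\leq n^2K^{2p}.
\end{equation}

\subsection{The relations determine the norm}

Fix a free ultrafilter $\U$ on the integers, and let $\mathcal B=\prod_\U\Mn$ be the $C^*$-ultraproduct. It contains the elements $\eta_\alpha$. A \emph{system} is a Hilbert space $\K$ with a faithful, possibly degenerate, representation of $\mathcal B$ and with operators $l_\alpha,r_\alpha$ satisfying \eqref{eq:rel}, where $\Delta$ is the image of the unit. Test polynomials act on $\K$ through \eqref{eq:LR}.

For $u=\alpha_1\cdots\alpha_k$, put $l_u=l_{\alpha_1}\cdots l_{\alpha_k}$ and $r_u=r_{\alpha_k}\cdots r_{\alpha_1}$. For $b\in\mathcal B$, the relations give
\begin{equation}\label{eq:rules}
\begin{aligned}
l_\alpha^*l_{\beta u}r_vb&=\one_{\alpha=\beta}\,l_ur_vb,&\quad
l_\alpha^*r_{\beta v}b&=\one_{\alpha=\beta}\,r_v\eta_{\bar\alpha}b,&\quad l_\alpha^*b&=0,\\
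r_\alpha^*l_ur_{v\beta}b&=\one_{\alpha=\beta}\,l_ur_vb,&
r_\alpha^*l_{u\beta}b&=\one_{\alpha=\beta}\,l_u\eta_\alpha b,&r_\alpha^*b&=0.
\end{aligned}
\end{equation}
For the middle column, move the adjoint to the right: only the last commutator survives, because $\Delta r_\beta=\Delta l_\beta=0$. For the same reason, $\Delta l_ur_v=0$ unless $u$ and $v$ are empty.

These rules have two consequences. First, for every test polynomial $P$, the operator $\Delta P\Delta$ is an element of $\mathcal B$ that does not depend on the system. Second, the closed span $\K^\circ$ of the spaces $l_ur_v\Delta\K$ is invariant under all the generators and their adjoints. By induction on $|u|+|v|$, it is also the closed span of the spaces $M\Delta\K$, where $M$ runs over monomials in the $L_\alpha,R_\alpha$.

We need three classical facts. The universal $C^*$-algebra $\mathcal T$ generated by $2d$ isometries $v_\alpha$ with orthogonal ranges is nuclear \cite{Cun,BO}. Its unital subalgebra $\mathcal A$ generated by the $x_\alpha=v_\alpha+v_{\bar\alpha}^*$ is the reduced $C^*$-algebra of $2d$ free semicircular elements \cite{VDN}, which is simple \cite{Avi}. A minimal tensor product of simple $C^*$-algebras is simple \cite{Tak}.

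\begin{lemma}\label{lem:rigid}
For every test polynomial $P$, the norms of $P$ on $\K$ and on $\K^\circ$ are equal, and they do not depend on the system.
\end{lemma}

\begin{proof}
The norm on $\K^\circ$ is at most $K$ if and only if the matrix $[\Delta M_i^*(K^2-P^*P)M_j\Delta]_{i,j}$ is positive for every finite family of monomials $M_i$. This is a condition on matrices over $\mathcal B$, so it does not depend on the system.

Let $P_0\in\mathcal A\otimes_{\min}\mathcal A$ be obtained from $P$ by substituting $x_\alpha\otimes1$ for $L_\alpha$, $1\otimes x_\alpha$ for $R_\alpha$, and $0$ for each $b$. On the orthogonal complement of $\K^\circ$, the algebra $\mathcal B$ acts as $0$. So the $l_\alpha$ and the $r_\alpha$ define commuting representations of $\mathcal T$ there. By nuclearity, $P$ has norm at most $\|P_0\|$ on this complement.

It remains to show that its norm on $\K^\circ$ is at least $\|P_0\|$. Let $\mathcal C$ be the $C^*$-algebra generated by the $l_\alpha$, the $r_\alpha$ and $\mathcal B$ on $\K^\circ$, and let $\mathcal J$ be the closed ideal generated by $\Delta$. By \eqref{eq:rules}, a finite combination of terms $y\Delta y'$, with $y,y'$ monomials in the generators and their adjoints, vanishes on $l_1^k\Delta\K\neq0$ for large $k$. It is thus at distance at least $1$ from the identity, and so $\mathcal J\neq\mathcal C$. In $\mathcal C/\mathcal J$ the two copies of $\mathcal T$ commute, which gives a unital homomorphism $\mathcal T\otimes_{\min}\mathcal T\to\mathcal C/\mathcal J$. It is isometric on the simple algebra $\mathcal A\otimes_{\min}\mathcal A$, and it sends $P_0$ to the class of $P$.
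\end{proof}

\subsection{Proof of Theorem \ref{th:compare}}

\begin{proof}
It suffices to prove convergence in probability along an arbitrary free ultrafilter $\U$. The Hilbert space ultraproduct $\K$ of the spaces $\F$ is a system, on which $P$ has norm $K=\lim_\U\|P_\free\|$.

Choose integers $m_n$ with $\log n\ll m_n\ll\delta^{-2}$. In the ultraproduct of the spaces $\HH$, consider the closure of the set of bounded sequences $(X_n)$ such that $X_n\in\HH_{Cm_n}$ for some integer $C$. By Lemma \ref{lem:approx}, the $l_\alpha,r_\alpha$ and their adjoints act boundedly on this space, and \eqref{eq:rel} and \eqref{eq:LR} hold exactly. The algebra $\mathcal B$ acts faithfully, as one sees on deterministic diagonal matrices. So this is a second system.

Let $\varepsilon>0$. By Lemma \ref{lem:rigid}, $P$ and $P^*$ have norm at most $K+\varepsilon$ on $\HH_{m_n}$ for $\U$-almost all $n$. We apply \eqref{eq:moment} with $p=\lfloor m_n/\ell\rfloor\gg\log n$ and use Markov's inequality. Along $\U$, this gives
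\begin{equation}\label{eq:upper}
\|P\|\leq\|P|_{\K^\circ}\|+o(1)\qquad\text{for every test polynomial }P.
\end{equation}

We turn to $s_j$. Call a vector of $\K^\circ$ \emph{elementary} if it is a finite sum $\sum_iM_ix_i$, where the $M_i$ are monomials and the $x_i$ are bounded sequences of vectors in $\C^n$. Elementary vectors are dense in $\K^\circ$, and the same expressions define vectors in the random model.

An operator of rank less than $j$ on $\K^\circ$ can be approximated in norm by $F=\sum_{k<j}\xi_k\zeta_k^*$, with $\xi_k,\zeta_k$ elementary. This $F$ is a sum of terms $M(xy^*)M'^*$. It is therefore a test polynomial, and it has rank less than $j$ in the random model too. Applying \eqref{eq:upper} to $P-F$ gives $s_j(P)\leq s_j(P|_{\K^\circ})+o(1)$.

Conversely, for every test polynomial $P'$ there is $b\in\mathcal B$ such that $\Delta P'\Delta=b$ on $\K$. By \eqref{eq:upper}, $\|\Delta P'\Delta-b\|=o(1)$ in the random model. So for elementary $\xi_1,\dots,\xi_j$, the Gram matrices of $(\xi_k)$ and of $(P\xi_k)$ in the random model converge to those in $\K^\circ$. The second formula in \eqref{eq:minmax} gives $s_j(P)\geq s_j(P|_{\K^\circ})-o(1)$.

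The last two paragraphs apply equally to $P_\free$, since \eqref{eq:upper} holds for it by Lemma \ref{lem:rigid}. Hence $s_j(P)$ and $s_j(P_\free)$ have the same limit along $\U$.
\end{proof}

For compressions to the diagonal we will also need a rate. Write $\Lambda=\log\log n$.

\begin{lemma}\label{lem:rate}
Suppose that $\delta\leq e^{-\Lambda^3}$. With high probability, every monomial $M$ in the $L_\alpha,R_\alpha$ of degree $\ell\leq\Lambda^{5/2}$ satisfies, as an inequality between operators on $\C^n$,
\[
\|\Delta M\Delta-\Delta M_\free\Delta\|\leq e^{-\Lambda^3/2}.
\]
\end{lemma}

\begin{proof}
Let $b=\Delta M_\free\Delta$ and $p=\lceil\log n\rceil$. To reduce $\Delta M\Delta$ to $b$, expand it by \eqref{eq:LR} into $2^\ell$ terms and apply \eqref{eq:rules} from right to left. This uses $O(\ell^2)$ relations per term, each inside a product of $O(\ell)$ operators of bounded norm. By Lemma \ref{lem:approx}, $\Delta M\Delta-b$ and its adjoint have norm at most
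\[
K=C^\ell\delta\sqrt{\ell\log n}\leq\exp\big(-\Lambda^3+O(\Lambda^{5/2})\big)
\]
on $\HH_{p\ell}$. By \eqref{eq:moment}, $\|\Delta M\Delta-b\|$ exceeds $e^2K$ with probability at most $n^{-2}$. There are only $n^{o(1)}$ such monomials.
\end{proof}

\begin{remark}\label{rem:tails}
Replace Assumption \ref{a:2} by the moment condition of \cite{LY}, namely $(\E|(W_s)_{ij}|^{2p})^{1/p}\leq Cp^{a}\eta_{ij}$ for all $p$, together with $\max\eta_{ij}\leq(\log n)^{-\gamma}$ for some $\gamma>a+1$. Pick $a<a'<\gamma-1$, truncate each entry at $\sqrt{\eta_{ij}}(\log n)^{a'/2}$, and restore its mean and variance. By Markov's inequality with $p=\lceil\log n\rceil$, each truncation has probability $n^{-\omega(1)}$. So with high probability the $W_s$ move by at most $1/n$ in norm, and the new matrices satisfy Assumptions \ref{a:1} and \ref{a:2}. Theorem \ref{th:compare} therefore still holds, and so does Lemma \ref{lem:rate} if $\max\eta_{ij}\leq e^{-3\Lambda^3}$. These are the only probabilistic inputs of the next section.
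\end{remark}

\section{Consequences for the spectrum of random quantum channels}\label{sec:channels}

\subsection{The channel in the free model}

In both models, set
\[
\Sigma_L=\frac1d\sum_tL_{\bar t}L_t,\quad\Sigma_R=\frac1d\sum_tR_tR_{\bar t},\quad
U_s=L_s\Sigma_L^{-1/2},\quad V_s=R_{\bar s}\Sigma_R^{-1/2}.
\]
Then \eqref{eq:channel} reads $\Phi=\frac1d\sum_sL_sR_{\bar s}$ and $\tilde\Phi=\frac1d\sum_sU_sV_s$. Note that $\sum_sV_s^*V_s=d$.

Let us check that the inverses exist. In the free model,
\begin{equation}\label{eq:Sigma}
\Sigma_L=1+q(J+J^*)+q^2N,\qquad J=q\sum_tl_{\bar t}l_t,\qquad N=\sum_tl_{\bar t}l_{\bar t}^*.
\end{equation}
Here $J$ is an isometry, and $N$ is the projection onto words with a barred first letter. Since $JJ^*\leq N\leq1$, we have
\[
(1-q)^2\leq(1+qJ)(1+qJ^*)\leq\Sigma_L\leq(1+q)^2.
\]
Reversing paths and words, barring every letter and conjugating defines an antiunitary involution $\Theta$ of $\F$, with $\Theta l_\alpha\Theta=r_{\bar\alpha}$. Thus $\Sigma_R=\Theta\Sigma_L\Theta$ obeys the same bounds, $V_s=\Theta U_s\Theta$, and $\Theta$ commutes with $\tilde\Phi_\free$.

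By Theorem \ref{th:compare} applied to $\Sigma_L-1-q^2$, the spectrum of the random matrix $\Sigma$ lies within $o(1)$ of $[(1-q)^2,(1+q)^2]$. From now on we work on the event that it lies in $[(1-q)^2/2,3]$. On this interval, the Taylor series of $x^{-1/2}$ at $3$ converges geometrically. Hence Theorem \ref{th:compare} extends to polynomials that also involve $\Sigma_L^{-1/2}$ and $\Sigma_R^{-1/2}$.

\begin{lemma}\label{lem:polar}
We have $\sum_kc_k^2=1$ and $c_0^2<1$. Moreover, in the free model:
\begin{itemize}
\item[(a)] On the sum of the $\F_w$ such that $w$ does not begin with a barred letter, $U_s=\sum_kc_k\,l_sJ^k$.
\item[(b)] On the sum of the $\F_w$ such that $w$ does not begin with an unbarred letter, $U_s^*=\sum_kc_k\,J^kl_{\bar s}$.
\end{itemize}
In each case, these $d$ restrictions are isometries with orthogonal ranges.
\end{lemma}

\begin{proof}
Let $S$ be the shift $e_k\mapsto e_{k+1}$ on $\ell^2(\mathbb Z_{\geq0})$, and let $Z=1+qS^*$. Then $Ze_0=e_0$ and $ZZ^*=1+q^2+q(S+S^*)$. Diagonalizing $S+S^*$ by $e_k\mapsto\sqrt{2/\pi}\sin((k+1)\varphi)$ shows that
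\[
(ZZ^*)^{-1/2}e_0=\sum_kc_ke_k.
\]
So $\sum_kc_k^2=\|Z^{-1}e_0\|^2=1$. Also $c_0^2<1$, because $e_0$ is not an eigenvector of $ZZ^*$.

For $f$ as in (a), we have $J^*f=Nf=0$. The map $\iota:e_k\mapsto J^kf$ satisfies $J\iota=\iota S$, $J^*\iota=\iota S^*$, $N\iota=\iota SS^*$ and $l_{\bar s}^*\iota=q\,l_s\iota S^*$. Hence $\Sigma_L\iota=\iota Z^*Z$ and $L_s\iota=l_s\iota Z$. It follows that
\[
U_sf=l_s\iota Z(Z^*Z)^{-1/2}e_0=l_s\iota(ZZ^*)^{-1/2}e_0.
\]

For $f$ as in (b), we have $L_{\bar s}f=l_{\bar s}f$ and $J^*l_{\bar s}f=q\,l_s^*f=0$. The map $\iota:e_k\mapsto J^kl_{\bar s}f$ now satisfies $N\iota=\iota$, so $\Sigma_L\iota=\iota ZZ^*$. Thus $U_s^*f=\iota(ZZ^*)^{-1/2}e_0$.

The last assertion holds because the spaces $J^k\ker J^*$ are mutually orthogonal, and the $l_\alpha$ are isometries with orthogonal ranges.
\end{proof}

From now on, $(T,G)$ denotes either of the pairs
\[
(\tilde\Phi,\,g_d(\eta))\qquad\text{or}\qquad(\Phi,\,\eta),
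\]
and $\Psi=T-G$. The next lemma is the central computation. It shows that $\Psi$ contracts at rate $q$, and that what leaves the diagonal never returns to it.

\begin{lemma}\label{lem:triangular}
In the free model, for every $k\geq1$,
\[
\|\Psi^k\|\leq Ck^2q^k,\qquad\Delta\Psi^k\Delta=0,\qquad\Delta T^k\Delta=G^k.
\]
\end{lemma}

\begin{proof}
The third identity follows from the second by expanding $(\Psi+G)^k$.

We start with $T=\tilde\Phi$. Let $\F_L$ be spanned by the words with an unbarred first letter, and $\F_R=\Theta\F_L$ by those with a barred last letter. Put $\F_+=\F_L+\F_R$, and let $\F_-$ be spanned by the words with a barred first letter and an unbarred last letter. Then
\begin{equation}\label{eq:decomp}
\F=\F_+\oplus\F_\emptyset\oplus\F_-.
\end{equation}

\emph{The block $\F_+$.} The operator $R_{\bar t}$ maps $\F_L$ into $\F_L\oplus\F_\emptyset$. The operator $R_t$ appends $t$ or deletes a final $\bar t$, so it maps $\F_L\oplus\F_\emptyset$ into $\F_L$. Hence $\Sigma_R$ and $\Sigma_R^{-1/2}$ preserve $\F_L$, and $V_s\F_L\subset\F_L\oplus\F_\emptyset$. For $f\in\F_L$, Lemma \ref{lem:polar}(a) now gives $\tilde\Phi f\in\F_L$ and
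\[
\|\tilde\Phi f\|^2=\frac1{d^2}\sum_s\|V_sf\|^2=q^2\|f\|^2.
\]
By symmetry, the same holds on $\F_R$. Every vector of $\F_+$ is an orthogonal sum of a vector of $\F_L$ and a vector of $\F_R$. So $\F_+$ is invariant, and $\tilde\Phi^k$ has norm at most $\sqrt2\,q^k$ on it.

\emph{The block $\F_-$.} By Lemma \ref{lem:polar}(b), the $U_s^*$ are isometries of $\F_-$ into itself with orthogonal ranges. So are the $V_s^*$, since $\Theta\F_-=\F_-$. Thus $\tilde\Phi^*$ preserves $\F_-$, and is $q$ times an isometry there.

\emph{The block $\F_\emptyset$.} Let $x,y\in\C^n$. By Lemma \ref{lem:polar}, both $U_sx$ and $V_s^*y=\Theta U_s^*\bar y$ are supported on the words $s\,\bar t_1t_1\cdots\bar t_kt_k$. On each of the $d^k$ such words of length $2k+1$, they are respectively the functions $c_kq^kx(i_{2k+1})$ and $c_kq^ky(i_0)$. Summing over paths,
\[
\langle y,\tilde\Phi x\rangle=\frac1d\sum_s\langle V_s^*y,U_sx\rangle
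=\sum_kc_k^2\langle y,\eta(\eta^*\eta)^kx\rangle=\langle y,g_d(\eta)x\rangle.
\]

Therefore $\Psi$ is upper triangular with respect to \eqref{eq:decomp}, and its middle block is $0$. The $k$-th powers of its other two diagonal blocks have norm at most $\sqrt2\,q^k$. Since $\|\Psi\|\leq C$, both claims follow.

We now take $T=\Phi$. Expanding \eqref{eq:LR} and using $l_{\bar s}^*r_{\bar s}=r_{\bar s}l_{\bar s}^*+\eta$, we find
\begin{equation}\label{eq:Phi}
\Phi=\eta+q(A_++A_-^*)+q^2(S_1+S_2),
\end{equation}
where
\[
A_+=q\sum_sl_sr_{\bar s},\quad A_-=q\sum_sl_{\bar s}r_s,\quad S_1=\sum_sl_sr_s^*,\quad S_2=\sum_sr_{\bar s}l_{\bar s}^*.
\]
The $A_\pm$ are isometries and the $S_i$ are contractions. By \eqref{eq:rel}, the products $A_-^*A_+$, $A_-^*S_i$, $S_iA_+$, $S_1S_2$ and $S_2S_1$ vanish. So $\Psi^k$ is a combination of the $O(k^2)$ products $A_+^aS_i^b(A_-^*)^c$ with $a+b+c=k$, with coefficients at most $q^k$. Each has zero compression to $\F_\emptyset$, because $\Delta A_+=\Delta S_i=A_-^*\Delta=0$.
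\end{proof}

\subsection{Eigenvalues}

\begin{theorem}\label{th:eigen}
Fix $d\geq2$, suppose that Assumptions \ref{a:1} and \ref{a:2} hold, and let $(T,G)$ be $(\tilde\Phi,g_d(\eta))$ or $(\Phi,\eta)$.
\begin{itemize}
\item[(i)] Fix $\tau\in(q,1)$. With high probability, there are matrices $B,E$ with $\|B\|\leq\tau$ and $\|E\|=o(1)$ such that $T$ and $(G\oplus B)+E$ have the same eigenvalues of modulus greater than $\tau$, with the same multiplicities.
\item[(ii)] We have $|\lambda_2(T)|\leq\max(s_2(G),q)+o(1)$. If $\eta$ is normal, the whole spectrum of $T$ lies within $o(1)$ of $\operatorname{spec}(G)\cup\{|z|\leq q\}$.
\item[(iii)] If $\eta$ is symmetric and $\delta\leq\exp(-(\log\log n)^3)$, then
\[
\max_{1\leq j\leq n^2}\Big|\max\big(|\lambda_j(T)|,q\big)-\max\big(|\lambda_j(G)|,q\big)\Big|=o(1).
\]
\end{itemize}
\end{theorem}

Part (iii) does not follow from (i) alone, because a small non-Hermitian perturbation can move a dense spectrum by much more than its norm. We will use a theorem of Kahan \cite{Kah}: if $H$ is Hermitian of size $m\geq2$ and $E$ is arbitrary, the eigenvalues of $H$ and of $H+E$ can be paired at distance at most $C\|E\|\log m$, with $C$ universal.

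\begin{proof}
(i) Fix $\tau'\in(q,\tau)$. By Lemma \ref{lem:triangular}, some fixed $k$ satisfies $\|\Psi_\free^k\|\leq\tau'^k/2$. Apply Theorem \ref{th:compare} to this power and to $\Psi$. By submultiplicativity, with high probability,
\begin{equation}\label{eq:powers}
\|\Psi^k\|\leq C\tau'^k\qquad\text{for all }k\geq0.
\end{equation}
Let $N_k=\Delta\Psi^k\Delta$, viewed on $\C^n$. The same two results give $\|N_k\|=o(1)$ for each fixed $k\geq1$. Together with \eqref{eq:powers}, this yields
\[
\kappa:=\frac1n+\sum_{k\geq1}\tau^{-k}\|N_k\|=o(1).
\]
For $|z|>\tau$, the operator $z-\Psi$ is invertible, and Sylvester's determinant identity gives
\[
\det(z-T)=\det(z-\Psi)\,h(z),\qquad h(z)=\det\Big(I-G\Big(z^{-1}+\sum_{k\geq1}z^{-k-1}N_k\Big)\Big).
\]

We now realize $h$ with a better conditioned matrix. Let $\mathcal X\subset\ell^2(\mathbb Z_{\geq0};\C^n)$ be spanned by the sequences $(\tau^{-k}\Delta\Psi^kY)_{k\geq0}$, for $Y\in\Mn$, and by the sequences supported at $0$. It has dimension at most $n^2+n$ and is invariant under the backward shift. Let $B$ be $\tau$ times that shift on $\mathcal X$. Let $\pi:\mathcal X\to\C^n$ be the evaluation at $0$, and define $D:\C^n\to\mathcal X$ by
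\[
Dx=(0,\tau^{-1}N_1x,\tau^{-2}N_2x,\dots).
\]
Then $\|D\|\leq\kappa$, $\pi D=0$, and $\pi B^kD=N_k$ for $k\geq1$. On $\C^n\oplus\mathcal X$, set
\[
A=\begin{pmatrix}0&0\\0&B\end{pmatrix}+\begin{pmatrix}I\\\kappa^{-1/2}D\end{pmatrix}G\begin{pmatrix}I&\kappa^{1/2}\pi\end{pmatrix}.
\]
Sylvester's identity gives $\det(z-A)=z^n\det(z-B)\,h(z)$. So $A$ and $T$ have the same eigenvalues in $\{|z|>\tau\}$. Finally, $E=A-(G\oplus B)$ has norm at most $\sqrt\kappa+\kappa$.

(ii) Since $G$ is doubly stochastic, $G=1\oplus G_0$ with $\|G_0\|=s_2(G)$. Let $\sigma=\max(s_2(G),\tau)$. For $0\leq u\leq1$, the spectrum of $(G\oplus B)+uE$ lies in the union of the discs $|z-1|\leq\|E\|$ and $|z|\leq\sigma+\|E\|$. If they are disjoint, the first contains exactly one eigenvalue, by continuity in $u$. Otherwise, both lie in the disc of radius $\sigma+3\|E\|$. In either case $|\lambda_2(T)|\leq\sigma+3\|E\|$.

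If $\eta$ is normal, so is $G$. Every eigenvalue of $A$ is then within $\|E\|$ of $\operatorname{spec}(G)\cup\{|z|\leq\tau\}$. Both assertions follow, as $\tau>q$ is arbitrary.

(iii) We first show that $\kappa$ is smaller than any negative power of $\log n$. Let $P$ be obtained from $T$ by replacing $x^{-1/2}$ with its Taylor polynomial at $3$ of degree $\lceil\Lambda^{1.3}\rceil$ (so $P=T$ if $T=\Phi$). Let $k\leq\Lambda^{1.1}$. In both models,
\[
\|T^k-P^k\|\leq C^k\exp(-c\Lambda^{1.3}).
\]
The polynomial $P^k$ has degree $O(\Lambda^{2.4})$, and the moduli of its coefficients sum to at most $\exp(O(\Lambda^{2.4}))$. By Lemmas \ref{lem:rate} and \ref{lem:triangular}, with high probability the matrices $M_k=\Delta T^k\Delta$ satisfy
\[
\|M_k-G^k\|\leq\varepsilon_n:=\exp(-c\Lambda^{1.3})\qquad\text{for all }k\leq\Lambda^{1.1},
\]
after decreasing $c$. Sorting the terms of $(\Psi+G)^k$ by their first factor $G$ gives
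\[
N_k=M_k-GM_{k-1}-\sum_{i=1}^{k-1}N_iGM_{k-1-i}.
\]
So $\|N_k\|\leq2\varepsilon_n+2\sum_{i<k}\|N_i\|$, and by induction $\|N_k\|\leq3^k\varepsilon_n$ in this range. Using \eqref{eq:powers} for larger $k$, we conclude that $\kappa$ and $\|E\|$ are at most $\exp(-c\Lambda^{1.1})$.

Next we take a power of $A$ to suppress the non-Hermitian block $B$. With $p=\lceil\Lambda^{1.05}\rceil$ and $n$ large,
\[
\|A^p-(G^p\oplus0)\|\leq\tau^p+(1+\|E\|)^p-1\leq2\tau^p.
\]
The matrix $G^p\oplus0$ is Hermitian, of size at most $n^2+2n$. Fix $\sigma>\tau$. Since $\log n=e^{o(p)}$, Kahan's theorem pairs the two spectra at distance at most $\sigma^p$. Sorting by modulus, we get
\[
\big||\lambda_j(A)|^p-|\lambda_j(G)|^p\big|\leq\sigma^p\qquad\text{for all }j.
\]
Hence the ratio of $\max(|\lambda_j(A)|,\sigma)$ to $\max(|\lambda_j(G)|,\sigma)$ lies between $2^{-1/p}$ and $2^{1/p}$. By (i), the first of these numbers equals $\max(|\lambda_j(T)|,\sigma)$. It remains to take $\tau$ and $\sigma$ arbitrarily close to $q$.
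\end{proof}

The same estimates control the fixed state and the mixing time. They also show that the rate $q$ is the best possible one for mixing in trace distance.

\begin{corollary}\label{cor:mixing}
Fix $d\geq2$ and $\mu<1$. Suppose that Assumptions \ref{a:1} and \ref{a:2} hold and that $s_2(\eta)\leq\mu$. Fix $\tau$ with $\max(g_d(\mu),q)<\tau<1$. With high probability, $\tilde\Phi$ has a unique fixed state $\hat\rho$, whose von Neumann entropy is at least $\log n-C$, and
\[
\|\tilde\Phi^k(\rho)-\hat\rho\|_2\leq C\tau^k\qquad\text{for all states $\rho$ and all }k\geq0.
\]
If moreover $g_d(\mu)\leq q$, then for every fixed $\varepsilon>0$,
\[
\max_\rho\tfrac12\|\tilde\Phi^k(\rho)-\hat\rho\|_1=
\begin{cases}1-o(1)&\text{if }k\leq(1-\varepsilon)\log_dn,\\o(1)&\text{if }k\geq(1+\varepsilon)\log_dn.\end{cases}
\]
\end{corollary}

\begin{proof}
Let $\Pi$ be the projection onto the constant vector of $\C^n$, and let $b=g_d(\eta)-\Pi$. Then $\tilde\Phi-\Pi=\Psi+b$ and $\|b\|\leq g_d(\mu)$. In the free model $b\Psi^ib=0$ for $i\geq1$, so only products $\Psi^ib^j\Psi^l$ survive in $(\Psi+b)^k$. Its norm is thus at most $Ck^6\max(g_d(\mu),q)^k$. As in \eqref{eq:powers}, we deduce that with high probability $\|(\tilde\Phi-\Pi)^k\|\leq C\tau^k$ for all $k$.

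The channel preserves traceless matrices and agrees with $\tilde\Phi-\Pi$ on them. This gives uniqueness of $\hat\rho$ and the first estimate. Writing
\[
\hat\rho=I/n+\sum_{k\geq0}\tilde\Phi^k\big(\tilde\Phi(I/n)-I/n\big),
\]
we also get $\|\hat\rho\|_2\leq C/\sqrt n$. The entropy is at least $-\log\|\hat\rho\|_2^2$.

The upper bound in trace distance follows from $\|\cdot\|_1\leq\sqrt n\|\cdot\|_2$, on choosing $\tau$ with $\tau^{1+\varepsilon}<q$. For the lower bound, take $\rho$ pure. Then $\tilde\Phi^k(\rho)$ has rank at most $d^k$, and $\hat\rho$ gives its support a weight of at most $d^{k/2}\|\hat\rho\|_2\leq Cn^{-\varepsilon/2}$.
\end{proof}

\subsection{Singular values}

For singular values, the classical spectrum is pushed upwards by the familiar rule for low rank perturbations of random matrices \cite{BN}. Define $f_d(x)=2q$ for $x\leq q$, and $f_d(x)=x+q^2/x$ for $x>q$.

\begin{theorem}\label{th:singular}
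Fix $d\geq2$ and $j\geq1$. Under Assumptions \ref{a:1} and \ref{a:2}, we have $s_j(\tilde\Phi)=s_j(\tilde\Phi_\free)+o(1)$, and
\[
\frac{f_d(s_j(\eta))-2q^2}{(1+q)^2}\leq s_j(\tilde\Phi_\free)\leq\frac{f_d(s_j(\eta))+2q^2}{(1-q)^2}.
\]
In particular, if $s_2(\eta)\leq C_0/\sqrt d$, then with high probability $s_2(\tilde\Phi)\leq C_1/\sqrt d$, where $C_1$ depends only on $C_0$.
\end{theorem}

\begin{proof}
The first assertion follows from Theorem \ref{th:compare}, so we work in the free model. We have $\tilde\Phi=\Phi\,\Sigma_L^{-1/2}\Sigma_R^{-1/2}$, and the product of the last two factors lies between $(1+q)^{-2}$ and $(1-q)^{-2}$. By \eqref{eq:Phi}, it suffices to show that $Y=\eta+q(A_++A_-^*)$ satisfies $s_j(Y)=f_d(s_j(\eta))$.

Consider the self-adjoint operator $H(f,f')=(Yf',Y^*f)$ on $\F\oplus\F$. Take a singular value decomposition of $\eta$. To each of its triples, $\eta x=\mu y$ and $\eta^*y=\mu x$, attach the vectors
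\[
\dots,\ (A_+A_-y,0),\ (0,A_-y),\ (y,0),\ (0,x),\ (A_+x,0),\ (0,A_-A_+x),\ \dots
\]
The ranges of the isometries $A_\pm$ are orthogonal to each other and to $\F_\emptyset$, so all these vectors are orthonormal. On each such chain, $H$ is the adjacency operator of a doubly infinite path whose middle edge has weight $\mu$ and whose other edges have weight $q$.

Splitting into even and odd vectors gives $q(S+S^*)\pm\mu e_0e_0^*$. The spectrum on the chain is therefore $[-2q,2q]$, together with the simple eigenvalues $\pm(\mu+q^2/\mu)$ when $\mu>q$. The orthogonal complement of all the chains is orthogonal to $\F_\emptyset\oplus\F_\emptyset$, so $H$ has norm at most $2q$ there.
\end{proof}

\section{Summary and open questions}\label{sec:end}

With a fixed number of Kraus operators, the channel of \cite{LY} has a part that contracts at rate $1/\sqrt d$ whatever the profile, and a classical part. The normalization keeps the first rate and changes the classical part from $\eta$ to $g_d(\eta)$.

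Three questions remain. First, we do not know whether the spectrum reaches the circle of radius $1/\sqrt d$ for every profile, since norm comparisons do not locate the eigenvalues of a non-normal operator. Second, Theorem \ref{th:eigen}(iii) needs smaller entries than the other results, and one may ask whether Assumption \ref{a:2} suffices. Third, our errors are additive, so they do not resolve a gap that closes with $n$, as for band matrices. Formula \eqref{eq:g} suggests that in some range the normalization multiplies such a gap by $g_d'(1)=\sum_k(2k+1)c_k^2$. It would be interesting to determine that range.

\end{document}
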